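# Counting Dominant Submatrices of a Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many dominant submatrices a random matrix has. These are the submatrices at which the maximal volume algorithms stop. For an $m\times r$ Gaussian matrix with $\log m\ll r\le m/2$ and $r=m^{\alpha+o(1)}$, we prove that a given $r\times r$ submatrix is dominant with probability $\exp(-(\kappa+o(1))\log^2m)$, and we determine $\kappa$. It equals $27/16$ at $\alpha=0$, changes form at $\alpha=0.1953\ldots$, and equals $(2.599\ldots)(1+\alpha)^2$ from there on. The constant is unchanged if one also requires dominance in the columns, or optimality under all exchanges of $o(\log m)$ rows. For $r\ge\log^5m$, the same formula gives the actual proportion of dominant submatrices with high probability. Finally, we show that the nearest dominant submatrix is $\Theta(\log m)$ swaps away from a random start, and we obtain an explicit lower bound for the greedy maximal volume algorithms.

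## 1. Introduction

Cross approximation builds a low rank approximation of a matrix from a few of its rows and columns. Its error is well controlled when their intersection has maximal volume, that is, maximal absolute determinant [2, 12]. Such a submatrix is hard to find, so in practice one settles for a local maximum.

Let us recall the relevant notion. Let $M$ be an $m\times r$ matrix, and let $I$ be a set of $r$ row indices for which $A=M_{I,:}$ is invertible. Put
$$B=M_{I^c,:}A^{-1}.$$
Exchanging $j$ rows of $A$ for $j$ other rows multiplies the volume by the modulus of the corresponding $j\times j$ minor of $B$. We write $\|B\|_C=\max_{i,j}|B_{ij}|$.

**Definition 1.** For $\rho\ge1$, the submatrix $A$ is *$\rho$-dominant* if $\|B\|_C\le\rho$. It is *dominant* if it is $1$-dominant.

**Theorem 1** (cf. [11]). *If $M$ has rank $r$, every submatrix of maximal volume is dominant. Every dominant submatrix has at least $r^{-r/2}$ times the maximal volume.*

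The maxvol algorithm [11] and the greedy variants of Allen, Lai and Shen [2] swap rows until they reach a $(1+\epsilon)$-dominant submatrix. The experiments in [2, Table 1] run them on random matrices from random starting indices. For $m=5000$ and $r=240$, the algorithm that swaps one row at a time stops after about 100 steps. Thus more than half of an arbitrary starting set survives in the output.

This suggests that dominant submatrices are abundant, although Theorem 1 guarantees only one. We ask: *how many are there, and how far is a given submatrix from the nearest one?*

Work on exchange algorithms has concentrated on upper bounds for the number of swaps; see [13] and the references therein. Damle, Glas, Townsend and Yu [5] enumerate the local maxima of the volume in one $11\times11$ Gaussian example and observe short search paths. The closest counting result we know is due to Bhamidi, Dey and Nobel [3], for submatrices of fixed size that locally maximize the *average entry*. Shmalo [15] treats the opposite extreme, the most nearly singular row submatrix. We know of no earlier asymptotic estimate for the number of dominant submatrices.

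We show that their expected proportion is $\exp(-\Theta(\log^2m))$, even when there are exponentially many submatrices, and we find the constant in the exponent. Section 2 states the results and Section 3 proves them. Section 4 applies them to the algorithms.

## 2. Sharp estimates for dominant submatrices

A *Gaussian* matrix has independent standard normal entries. From now on $M$ is an $m\times r$ Gaussian matrix, $\rho\ge1$ is fixed, and $L=\log m$ is the natural logarithm. We let $m\to\infty$ with
$$r\le m/2,\qquad r/L\to\infty,\qquad (\log r)/L\to\alpha\in[0,1].\tag{1}$$
"With high probability" means with probability tending to $1$.

The answer is expressed through three functions of $z\in(0,1)$:
$$a=\frac{2z^3}{1-z^4},\qquad b=\frac{z(3-z^2)}{2(1-z^2)},\qquad y=z+\frac{(1-z^4)\log(1-z^4)}{4z^3}.$$
We have
$$b=\tfrac32z+z^3+z^5+\cdots,\qquad y=\tfrac34z+\sum_{k\ge2}\frac{z^{4k-3}}{4k(k-1)}.$$
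Hence $a$, $b$ and $b-2y$ increase from $0$ to $\infty$, while $y$ increases from $0$ to $1$.

Let $z_\rho$ solve $b=\rho$, and put $\alpha_\rho=1-2y(z_\rho)/\rho\in(0,1)$. Define
$$\kappa(\alpha,\rho)=\begin{cases}\dfrac{27}{16\rho^4},&\alpha=0,\\[2mm] \dfrac{2b^2(b-y)}{\rho^4a}\ \text{ at the solution of } b(b-2y)=\alpha\rho^2,&0<\alpha<\alpha_\rho,\\[2mm] \dfrac{(1+\alpha)^2}{2a(b-y)}\ \text{ at } z=z_\rho,&\alpha\ge\alpha_\rho.\end{cases}\tag{2}$$
This formula defines a continuous function of $\alpha\ge0$ and $\rho>0$.

**Theorem 2.** *Under (1), for a fixed set $I$ of $r$ rows,*
$$\mathbb P(M_{I,:}\text{ is }\rho\text{-dominant})=\exp\big(-(\kappa(\alpha,\rho)+o(1))\log^2m\big).$$
*The same formula holds if we also impose either or both of the following conditions.*

*(i) For a given $h=o(\log m)$, no exchange of $j\le h$ rows multiplies the volume by more than $\rho^j$.*

*(ii) $\|M_{I,:}^{-1}\widehat M_{I,:}\|_C\le\rho$, where $M$ consists of $r$ fixed columns of an $m\times n$ Gaussian matrix $\widehat M$ with $n\le m$.*

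Multiplying by $\binom mr$ gives the expected number of $\rho$-dominant submatrices. The next result shows that the typical number has the same form.

**Theorem 3.** *Assume (1) and $r\ge\log^5m$. With high probability, the number of $\rho$-dominant submatrices of $M$ is*
$$\binom mr\exp\big(-(\kappa(\alpha,\rho)+o(1))\log^2m\big).$$

For exact dominance, $z_1=0.52931\ldots$ is a root of $z^3-2z^2-3z+2$, and $\alpha_1=0.1953\ldots$. The probability in Theorem 2 is then
$$\exp\big(-(\tfrac{27}{16}+o(1))\log^2m\big)\quad\text{if }\alpha=0,$$
$$\exp\big(-(2.599\ldots+o(1))\log^2(rm)\big)\quad\text{if }\alpha\ge\alpha_1.$$

Condition (ii) is the additional stopping test of the alternating algorithms in [2]. One might expect it to double the exponent when $n=m$. It does not, because both tests are governed by the same event concerning the small singular values of $A$. The proof identifies this event and computes its probability.

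Several ingredients have precedents. The bilinear model in Lemma 1 is a finite version of Aldous's representation of rotatable arrays [1]. In Lemma 2, the shift of the Wishart density is a classical device (cf. [9]), and the interchange of dimension and exponent is a duality of the kind studied in [8]. The weight $e^{-x-s/x}$ appears in [4, 16], and its equilibrium measure was found by Féral [10]. The two regimes in (2) resemble those of Derrida's generalized random energy model [7].

## 3. Proof of Theorems 2 and 3

For an invertible $R\times R$ matrix $A$, put $\lambda_l=1/(\sqrt R\,\sigma_l(A))$ and $\Lambda=\operatorname{diag}(\lambda_l)$. For $\theta\ge0$ define
$$\Phi_A(\theta)=\frac12\sum_l\log(1+\theta^2\lambda_l^2),\qquad \phi_A(\theta)=-\frac12\sum_l\log(1-\theta^2\lambda_l^2),$$
with $\phi_A(\theta)=\infty$ if $\theta\max_l\lambda_l\ge1$. For independent Gaussian vectors $\xi,\zeta\in\mathbb R^R$,
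$$\mathbb E\,e^{\theta\xi^T\Lambda\zeta}=\mathbb E\,e^{\theta^2\|\Lambda\zeta\|^2/2}=e^{\phi_A(\theta)}.\tag{3}$$

Let $\mathcal C_{s,r}$ be the law of $GA^{-1}$, where $G$ and $A$ are independent Gaussian matrices of sizes $s\times r$ and $r\times r$. Thus $B\sim\mathcal C_{m-r,r}$. This law has a positive density.

**Lemma 1.** *(a) If $B\sim\mathcal C_{s,r}$, then $B^T\sim\mathcal C_{r,s}$.*

*(b) Let $\Lambda$ come from an $R\times R$ Gaussian matrix, and let $\xi_i,\zeta_j$ be Gaussian vectors, all independent. For fixed $s,r$, the matrix $(\xi_i^T\Lambda\zeta_j)_{i\le s,\,j\le r}$ converges in law to $\mathcal C_{s,r}$ as $R\to\infty$.*

*Proof.* The column space of $\binom{\mathrm{Id}}{B}$ is uniformly distributed. So is its orthogonal complement, the column space of $\binom{-B^T}{\mathrm{Id}}$. Since $\mathcal C_{r,s}$ is symmetric under a change of sign, (a) follows.

Deleting rows preserves the family $\mathcal C$, and by (a) so does deleting columns. Apply the singular value decomposition to the $R\times R$ Gaussian matrix that defines $\mathcal C_{s,R}$, and keep $r$ columns. We get
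$$\sqrt R\,G\Lambda Q\sim\mathcal C_{s,r},$$
where $G$ is Gaussian and $Q$ is an independent uniform $R\times r$ orthonormal frame. Write $Q=H(H^TH)^{-1/2}$ with $H$ Gaussian. Then
$$G\Lambda H=(\sqrt R\,G\Lambda Q)\,(H^TH/R)^{1/2},$$
and the last factor tends to the identity in probability. ∎

### 3.1. Large deviations of the small singular values

Define $J$ on $(0,\infty)$ by
$$J(y(z))=\frac{b-y}{2a}\quad(0<z<1),\qquad J(x)=\frac12\quad(x\ge1).$$
The series in Section 2 give $J(x)\sim27/(256x^2)$ as $x\to0$.

**Lemma 2.** *Let $A$ be an $R\times R$ Gaussian matrix, with $\theta\to\infty$ and $R/\theta\to\infty$. For every fixed $x>0$,*
$$\theta^{-2}\log\mathbb P(\Phi_A(\theta)\le x\theta)\to\tfrac12-J(x),\tag{4}$$
$$\theta^{-2}\log\mathbb P(\phi_A(\theta)\le x\theta)\to-J(x).\tag{5}$$
*Also $\mathbb P(\phi_A(\theta)<\infty)\le e^{-\theta^2/2}$. The function $J$ is continuously differentiable, with $J'(y(z))=-1/a(z)$.*

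*Proof.* Put $u=\theta^2/R$ and $\Phi=\Phi_A(\theta)$.

*Step 1: duality.* For an $N\times R$ Gaussian matrix $G$, we have $e^{-N\Phi}=\mathbb E_G\exp(-\frac u2\|GA^{-1}\|_F^2)$. By Lemma 1(a), the expectation of this quantity is symmetric in $N$ and $R$. Hence
$$\mathbb E\,e^{-N\Phi}=\mathbb E\det\big(\mathrm{Id}+u(A_NA_N^T)^{-1}\big)^{-R/2},$$
where $A_N$ is an $N\times N$ Gaussian matrix. Define
$$Z_N(V)=\int_{(0,\infty)^N}\prod_{i<j}|s_i-s_j|\prod_is_i^{-1/2}e^{-NV(s_i)/2}\,ds,\qquad V_a(s)=s+\frac{a^2}s.$$
The eigenvalue density of $A_NA_N^T/N$ gives
$$\mathbb E\,e^{-N\Phi}=\frac{Z_N(U_N)}{Z_N(V_0)},\qquad U_N(s)=s+\frac RN\log\Big(1+\frac NR\cdot\frac{(\theta/N)^2}{s}\Big).\tag{6}$$

*Step 2: the limit.* Let
$$\mathcal E(V)=\min_\mu\Big(\int V\,d\mu-\iint\log|s-s'|\,d\mu\,d\mu\Big),$$
the minimum being over probability measures on $[0,\infty)$. Suppose that $V(s)\ge s$ and that $e^{-V}$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. The theorem on weighted Fekete points [14, Theorem III.1.3] states that
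$$\max\prod_{i<j}|s_i-s_j|\,e^{-(V(s_i)+V(s_j))/2}=e^{-N^2(\mathcal E(V)+o(1))/2}.$$
The rest of the integrand of $Z_N(V)$ is at most $\prod_i s_i^{-1/2}e^{-s_i/2}$. Therefore
$$\log Z_N(V)\le-\tfrac{N^2}2(\mathcal E(V)+o(1)).$$

For $V=V_a$, the reverse inequality follows from Jensen's inequality with respect to $\mu^{\otimes N}$, where $\mu$ is the minimizer. This uses only that $\mu$ has finite entropy and that $\int|\log s|\,d\mu<\infty$. Both hold for the Marchenko–Pastur law, which is the minimizer when $a=0$, and for the measure found in Step 3 when $a>0$.

Now let $\theta/N\to a>0$, so that $N/R\to0$. For fixed $K$ and $0<a_1<a<a_2$, we eventually have
$$s+\min(K,a_1^2/s)\le U_N(s)\le V_{a_2}(s)\qquad\text{for all }s>0.$$
As $K\to\infty$, the value of $\mathcal E$ at the left side increases to $\mathcal E(V_{a_1})$, by tightness and lower semicontinuity.

Put $F(a)=\frac12(\mathcal E(V_a)-\mathcal E(V_0))$. This is concave in $a^2$, hence continuous for $a>0$. Testing with translates of the minimizer for $V_0$ shows that $F(0+)=0$. Letting $a_1,a_2\to a$ in (6), we conclude that
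$$N^{-2}\log\mathbb E\,e^{-N\Phi}\to-F(a).\tag{7}$$

*Step 3: computing $F$.* Write $a=a(z)$, $q=2/(1-z^4)$ and $p=z^2q$. Then
$$a^2q=p^3,\qquad q-a^2/p=2.$$
Let $\Delta(\omega)=\sqrt{\omega^2-2q\omega+p^2}$, with the cut between its two positive zeros and with $\Delta(\omega)\sim\omega$ at infinity. Set
$$\mathcal G(\omega)=\frac12\Big[1-\frac{a^2}{\omega^2}-\Big(\frac1\omega+\frac{a^2}{p\omega^2}\Big)\Delta(\omega)\Big].$$
Near zero,
$$\Delta(\omega)=-p+\frac qp\,\omega+\frac{q^2-p^2}{2p^3}\,\omega^2+O(\omega^3).$$
So the first relation makes $\mathcal G$ regular at $0$, and the second gives $\mathcal G(\omega)\sim1/\omega$ at infinity. Thus $\mathcal G(\omega)=\int(\omega-s)^{-1}d\mu(s)$ for the probability measure
$$d\mu=\frac1{2\pi}\Big(\frac1s+\frac{a^2}{ps^2}\Big)\sqrt{(2qs-s^2-p^2)_+}\;ds.$$

The function $V_a'-2\operatorname{Re}\mathcal G$ vanishes on the support of $\mu$. It is negative to the left of the support and positive to the right. Hence $V_a(s)-2\int\log|s-s'|\,d\mu(s')$ is constant on the support and larger elsewhere. This characterizes $\mu$ as the minimizer [14, Theorem I.3.3].

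It follows that $\frac12\int s^{-1}d\mu=-\frac12\mathcal G(0)$ is a supergradient of $F$ as a function of $a^2$. It is continuous in $a$, so $F$ is differentiable and
$$\frac{F'(a)}a=-\mathcal G(0)=\frac{3-2z^2-z^4}{4z^2},\qquad\text{that is,}\qquad F'(a)=b-a.$$
Direct differentiation gives
$$\frac{d}{dz}(ay)=\frac{2z^3(3+z^4)}{(1-z^4)^2}=-a^2\frac d{dz}\Big(\frac{F'(a)}a\Big).$$
So $2F(a)$ and $a(y+F'(a))$ have the same derivative in $z$. Both vanish at $z=0$, and therefore
$$2F(a)=a(y+b-a).$$

*Step 4: proof of (4).* Take $N=\lfloor\nu\theta\rfloor$ with $\nu=1/a$. By (7), $\theta^{-2}\log\mathbb E\,e^{-N\Phi}\to-f(\nu)$, where $f(\nu)=\nu^2F(1/\nu)$. Step 3 gives
$$f'(\nu)=y,\qquad f(\nu)-\nu y=J(y)-\tfrac12.$$
In particular $J'(y)=-\nu$. As $z\to1$ we have $J(y)\to\frac12$ and $\nu\to0$, so $J$ is continuously differentiable.

Markov's inequality with $y=x$ gives the upper bound in (4) for $x<1$. For $x\ge1$ the upper bound is trivial.

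For the lower bound, weight the law of $A$ by $e^{-N\Phi}/\mathbb E\,e^{-N\Phi}$. Since $f$ is differentiable, Markov's inequality at nearby values of $\nu$ shows that $\Phi/\theta\to y$ in probability under the weighted law. Removing the weight, for $x>y$ we get
$$\liminf\theta^{-2}\log\mathbb P(\Phi\le x\theta)\ge-f(\nu)+\nu y.$$
Now let $y\uparrow\min(x,1)$.

*Step 5: proof of (5).* The matrix $W=AA^T$ has density proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$. On $\{\phi_A(\theta)<\infty\}$, substitute $W=W'+u\,\mathrm{Id}$. This turns $\phi$ at $W$ into $\Phi$ at $W'$, and multiplies the density by $e^{-\theta^2/2-\Phi}$. Hence
$$\mathbb P(\phi_A(\theta)\le x\theta)=e^{-\theta^2/2}\,\mathbb E\big[e^{-\Phi};\ \Phi\le x\theta\big].$$
On this event $e^{-x\theta}\le e^{-\Phi}\le1$, so (5) follows from (4). Letting $x\to\infty$ in the identity gives the bound on $\mathbb P(\phi_A(\theta)<\infty)$. ∎

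Next let
$$\psi(x)=x^2/4\quad(0\le x\le2),\qquad\psi(x)=x-1\quad(x\ge2).$$
One checks that $\psi(\rho t)=\min_{x>0}\{t^2x/2+(\rho^2/(2x)-1)_+\}$. Taking $x=Lw$, we obtain
$$\min\{1,\;m\,e^{-\rho^2/(2w)}\}\le m^{-\psi(\rho t)}e^{(tL)^2w/2}\qquad(\rho,t,w>0).\tag{8}$$

**Lemma 3.** *For $\alpha,\rho>0$,*
$$\kappa(\alpha,\rho)=\min_{t:\ \psi(\rho t)>\alpha}\ t^2J\Big(\frac{\psi(\rho t)-\alpha}t\Big).$$

*Proof.* The objective tends to infinity at both ends of its domain. Where the argument of $J$ is at least $1$, its derivative is $t>0$. Where the argument equals $y(z)$, its derivative is $\frac ta\big(b-\rho\psi'(\rho t)\big)$. So a minimizer satisfies $b=\min(\rho^2t/2,\rho)$.

If $\rho t<2$, then $t=2b/\rho^2$ and $b<\rho$. This gives $\alpha=b(b-2y)/\rho^2<\alpha_\rho$.

If $\rho t\ge2$, then $b=\rho$ and $t=(1+\alpha)/(b-y)$. This forces $\alpha\ge\alpha_\rho$.

In both cases, substituting into $t^2(b-y)/(2a)$ gives (2). ∎

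### 3.2. Dominance and the singular values

The next two lemmas show that, up to small changes of the parameters, dominance amounts to the inequality $\phi_A(tL)\le(\psi(\rho t)-\alpha)L$ for some $t$.

**Lemma 4.** *Fix $\beta>\alpha$, $0<\rho_0<\rho$ and $t>0$, and let $1\le h=o(L)$. Condition on the singular values of $A=M_{I,:}$, and suppose that*
$$\phi_A(tL)\le(\psi(\rho_0t)-\beta)L.\tag{9}$$
*Then condition (i) of Theorem 2 fails with probability at most $m^{\alpha-\beta+o(1)}$.*

*Proof.* Let $S$ be a set of $j$ columns. Given the singular values, $\|(A^{-1})_{:,S}\|_F^2$ has the law of $r\operatorname{tr}(\Lambda^2P)$, where $P$ is a uniform orthogonal projection of rank $j$. Realize $P$ as the projection onto the range of an $r\times j$ Gaussian matrix $H$. Then $\mathbb E[HH^T\mid P]=rP$. Jensen's inequality and (3) give
$$\mathbb E\exp\big(\tfrac{\theta^2}2\|(A^{-1})_{:,S}\|_F^2\big)\le\mathbb E\exp\big(\tfrac{\theta^2}2\|\Lambda H\|_F^2\big)=e^{j\phi_A(\theta)}.\tag{10}$$

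Put $\eta=1-\rho_0/\rho$. The spectral norm unit ball of $j\times j$ matrices has an $\eta$-net of size at most $(3/\eta)^{j^2}$. Suppose a $j\times j$ submatrix $B'$ of $B$ has $|\det B'|>\rho^j$. Then the sum of its singular values exceeds $j\rho$, so $\operatorname{tr}(O^TB')>j\rho_0$ for some $O$ in the net.

Fix $O$ and the column set $S$ of $B'$, and write $jw=\|(A^{-1})_{:,S}\|_F^2$. Given $A$, the trace is a centered normal variable of variance at most $jw$. The probability that it exceeds $j\rho_0$ for some row set is thus at most $\min\{1,me^{-\rho_0^2/(2w)}\}^j$.

Apply (8) and (10) with $\theta=tL$, and sum over $S$, $O$ and $j$. The failure probability is at most
$$\sum_{j=1}^h\Big[(3/\eta)^h\,r\,m^{-\psi(\rho_0t)}e^{\phi_A(tL)}\Big]^j\le m^{\alpha-\beta+o(1)}.\qquad∎$$

For the converse we need an elementary fact. If $Q$ is a nonnegative quadratic form in a Gaussian vector, then
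$$\mathbb P(|Q-\mathbb EQ|\le\eta\,\mathbb EQ)\ge c_\eta>0,\tag{11}$$
where $c_\eta$ depends only on $\eta$. To see this, write $Q/\mathbb EQ=\sum c_lg_l^2$ with independent standard normal $g_l$. At most $16/\eta^2$ coefficients exceed $\eta^2/16$, and for these we require $|g_l^2-1|\le\eta/2$. By Chebyshev's inequality, the remaining sum is within $\eta/2$ of its mean with probability at least $1/2$.

**Lemma 5.** *Fix $0<\beta<\alpha$ and $\rho_1>\rho$. Let $A$ be a fixed invertible matrix, of any order, such that*
$$\phi_A(tL)>(\psi(\rho_1t)-\beta)L\qquad\text{for all }t>0.\tag{12}$$
*For all large $m$, uniformly in $A$, independent Gaussian vectors $\xi_i,\zeta_j$ satisfy*
$$\mathbb P\big(|\xi_i^T\Lambda\zeta_j|\le\rho\ \text{ for all }i\le m-r,\ j\le r\big)\le2^{-L^3}.$$

*Proof.* Choose $\eta>0$ with $7\eta<\alpha-\beta$ and $(1-\eta)\rho_1>\rho$. Write $\phi=\phi_A$, and put
$$w=\frac{\rho_1^2}{2L},\qquad v(\theta)=\sum_l\frac{\lambda_l^2}{1-\theta^2\lambda_l^2}.$$
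Then $\phi'(\theta)=\theta v(\theta)$, and $v$ increases to infinity on $[0,1/\max\lambda_l)$.

If $v(0)\ge w$, take $\theta=0$. Otherwise take the solution of $v(\theta)=\min(w,\rho_1/\theta)$. Let $\mathbb P_\theta$ be the law of $(\xi,\zeta)$ weighted by $e^{\theta\xi^T\Lambda\zeta-\phi(\theta)}$. Its $\zeta$-marginal has weight $e^{\theta^2\|\Lambda\zeta\|^2/2-\phi(\theta)}$. Under $\mathbb P_\theta$, the variable $\|\Lambda\zeta\|^2$ is a nonnegative Gaussian quadratic form with mean $v(\theta)$.

*Case 1: $\rho_1\theta\le2L$.* We claim that
$$\mathbb P\big(\|\Lambda\zeta\|^2\ge(1-\eta)w\big)\ge c_\eta m^{-\beta-\eta}.$$
For $\theta=0$ this follows from (11). For $\theta>0$ we have $v(\theta)=w$ and $L\psi(\rho_1\theta/L)=\theta^2w/2\le L$. Applying (11) under $\mathbb P_\theta$ and removing the weight gives the lower bound $c_\eta e^{\phi(\theta)-(1+\eta)\theta^2w/2}$. The claim then follows from (12).

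Since $r=m^{\alpha+o(1)}$, some $\zeta_j$ has this property except with probability $e^{-m^c}$, for some $c>0$. Given such a $\zeta_j$, the $m-r$ entries of column $j$ are independent. Each exceeds $\rho$ with probability at least $m^{-1+\eta-o(1)}$. So they all stay below $\rho$ with probability at most $\exp(-m^{\eta-o(1)})$, which suffices.

*Case 2: $\rho_1\theta>2L$.* Now $v(\theta)=\rho_1/\theta<w$. Monotonicity of $v$ and (12) give
$$\rho_1\theta-(1+\beta)L<\phi(\theta)\le\rho_1\theta/2,$$
so $\rho_1\theta<4L$.

Under $\mathbb P_\theta$, the vector $\xi-\theta\Lambda\zeta$ is standard Gaussian and independent of $\zeta$. Hence $\xi^T\Lambda\zeta-\theta\|\Lambda\zeta\|^2$ has second moment $v(\theta)=O(1/L)$. By symmetry, so does $\xi^T\Lambda\zeta-\theta\|\Lambda\xi\|^2$. Together with (11), this shows that the set
$$E=\big\{|\xi^T\Lambda\zeta-\rho_1|\le\eta\rho_1,\quad\|\Lambda\xi\|^2\le(1+\eta)w,\quad\|\Lambda\zeta\|^2\le(1+\eta)w\big\}$$
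has $\mathbb P_\theta(E)\ge c_{\eta/2}-o(1)$. Removing the weight,
$$\mathbb P(E)\ge m^{-1-\beta-4\eta-o(1)}.$$
By the normal tail bound, every section of $E$ with $\xi$ or $\zeta$ fixed has Gaussian measure at most $m^{-(1-\eta)^2/(1+\eta)}\le m^{-1+3\eta}$.

Take $K=\lceil L^3\rceil$ blocks with disjoint row sets and disjoint column sets, each of size $\lfloor(m-r)/K\rfloor\times\lfloor r/K\rfloor$. Let $X$ count the pairs $(\xi_i,\zeta_j)\in E$ in one block. Then
$$\mathbb EX\ge m^{\alpha-\beta-4\eta-o(1)},\qquad\operatorname{Var}X\le(1+m^{3\eta})\,\mathbb EX.$$
Thus $\mathbb P(X=0)\le1/2$ for large $m$. The blocks are independent, and any pair in $E$ gives an entry larger than $\rho$. ∎

*Proof of Theorem 2.* We begin with the lower bound. Fix $\beta>\alpha$ and $0<\rho_0<\rho$, and let $t$ be the minimizer in Lemma 3 for $(\beta,\rho_0)$. By (5) with $R=r$, the event (9) has probability $\exp(-(\kappa(\beta,\rho_0)+o(1))L^2)$.

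On this event, Lemma 4 gives $\rho$-dominance and (i) with conditional probability $1-o(1)$. Its proof also applies to $\widehat M_{I,:}^T$, since $A^T$ has the same singular values and $n\le m$. This gives (ii). Now let $\beta\downarrow\alpha$ and $\rho_0\uparrow\rho$.

For the upper bound it suffices to consider $\rho$-dominance alone. Fix $\rho_1>\rho$.

Suppose first that $\alpha>0$, and fix $0<\beta<\alpha$. By Lemma 1(b), for each $m$ we can choose $R\ge r$ so large that $\mathbb P(\|B\|_C\le\rho)$ is at most twice the corresponding probability for $(\xi_i^T\Lambda\zeta_j)$. By Lemma 5, it remains to bound the probability that an $R\times R$ Gaussian matrix $A$ violates (12).

Let $t_0>0$ solve $\psi(\rho_1t_0)=\beta$. A violation requires $t>t_0$. Choose a grid $t_0<t_1<\dots<t_d$ with $t_d^2/2\ge\kappa(\beta,\rho_1)$. A violation at $t\ge t_d$ makes $\phi_A(t_dL)$ finite, which has probability at most $e^{-t_d^2L^2/2}$. A violation in $[t_i,t_{i+1}]$ implies $\phi_A(t_iL)\le(\psi(\rho_1t_{i+1})-\beta)L$. By (5), this has probability
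$$\exp\Big(-\Big[t_i^2J\Big(\frac{\psi(\rho_1t_{i+1})-\beta}{t_i}\Big)+o(1)\Big]L^2\Big).$$
Refine the grid. Since $J$ is continuous and $J(0+)=\infty$, Lemma 3 gives
$$\limsup L^{-2}\log\mathbb P(\|B\|_C\le\rho)\le-\kappa(\beta,\rho_1).$$
Now let $\beta\uparrow\alpha$ and $\rho_1\downarrow\rho$.

Suppose finally that $\alpha=0$, and take $A=M_{I,:}$. If $\|A^{-1}\|_F^2/r>\rho_1^2/(2L)$, then some column of $B$ has independent normal entries of variance above $\rho_1^2/(2L)$, given $A$. In that case $\rho$-dominance has conditional probability at most $e^{-m^c}$.

Otherwise $\Phi_A(tL)\le(t\rho_1^2/4)\,tL$ for every $t>0$. By (4),
$$\limsup L^{-2}\log\mathbb P(\|B\|_C\le\rho)\le-t^2\big(J(t\rho_1^2/4)-\tfrac12\big).$$
As $t\to0$, the right side tends to $-27/(16\rho_1^4)$. Let $\rho_1\downarrow\rho$. ∎

### 3.3. From the expectation to the actual count

We now keep most rows fixed and vary the others. Let $K$ be a set of $r-k$ rows. Choose an orthonormal basis of the orthogonal complement of their span, depending only on these rows. For a $k$-set $S\subset K^c$, let $\Gamma_S$ be the $k\times k$ matrix of coordinates of the rows in $S$ along this basis. The $\Gamma_S$ are the row submatrices of a single Gaussian matrix with at least $m/2$ rows. For independent uniform $k$-sets $S,S'\subset K^c$,
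$$\mathbb P(|S\cap S'|\ge j)\le(2k^2/m)^j.\tag{13}$$

**Lemma 6.** *Let $A=M_{K\cup S,:}$ and $\Gamma=\Gamma_S$, and put $w_i=\|A^{-1}e_i\|^2$. For $i\in S$ we have $w_i=\|\Gamma^{-1}e_i\|^2$. For each $i\in K$,*
$$w_i=\frac{1+\|\Gamma^{-1}\xi\|^2}{\chi_{k+1}^2},$$
*where $\xi\in\mathbb R^k$ is Gaussian, $\chi_{k+1}^2$ is chi-square with $k+1$ degrees of freedom, and $\xi,\chi_{k+1},\Gamma$ are independent.*

*Proof.* The number $w_i^{-1/2}$ is the distance from row $i$ to the span of the other rows of $A$. This gives the first formula.

For $i\in K$, project onto the orthogonal complement of the other rows in $K$. Row $i$ and the rows in $S$ become
$$\begin{pmatrix}\chi_{k+1}&0\\ \xi&\Gamma\end{pmatrix}.$$
Here $\chi_{k+1}$ depends only on the rows in $K$. Given these rows, $(\xi,\Gamma)$ is Gaussian. The first column of the inverse gives the second formula. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 2 and Markov's inequality.

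For the lower bound, fix $\beta>\alpha$ and let $t$ be the minimizer in Lemma 3 for $(\beta,\rho)$. Put
$$k=\lfloor L^5\rfloor,\qquad\delta=L^{-5/4},\qquad\theta_l=tL(1+3\delta)^{-l}.$$
For a $k\times k$ Gaussian matrix $\Gamma$, consider the increasing events
$$E_l=\{\phi_\Gamma(\theta_l)\le(\psi(\rho t)-\beta)L\}.$$
By (5), $\mathbb P(E_0)=\exp(-(\kappa(\beta,\rho)+o(1))L^2)$. Choose a positive integer $j_0=O(L)$ with $\mathbb P(E_0)\ge m^{-j_0/2}$. Then some $l<j_0$ satisfies
$$\mathbb P(E_{l+1})\le\sqrt m\;\mathbb P(E_l).\tag{14}$$
Fix this $l$ and write $\pi=\mathbb P(E_l)$. Note that $\theta_l=(t-o(1))L$.

Call a matrix with $k$ columns and at most $j_0$ rows *regular* if its singular values lie in $\sqrt k\,[1-\delta,1+\delta]$. The singular values of a $j\times k$ Gaussian matrix lie within $\sqrt j+x$ of $\sqrt k$ except with probability $2e^{-x^2/2}$ [6, Theorem II.13]. Hence all sets of at most $j_0$ rows of $\Gamma$ are regular, except with probability $e^{-cL^{5/2}}=o(\pi)$. Let $D$ be the intersection of this event with $E_l$, so that $\mathbb P(D)=(1-o(1))\pi$.

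Let $X,X'$ be regular $j\times k$ matrices. By polar decomposition, $X'=TXO$ with $O$ orthogonal and $\sigma_{\min}(T)\ge(1+3\delta)^{-1}$. For any remaining rows $Y$, the singular values of $\binom{X'}{YO}$ are then at least $(1+3\delta)^{-1}$ times those of $\binom XY$. Conditioning on $j$ rows of $\Gamma$, we obtain $\mathbb P(E_l\mid X)\le\mathbb P(E_{l+1}\mid X')$. Averaging over regular $X'$ and using (14) gives
$$\mathbb P(E_l\mid X)\le2\sqrt m\,\pi.$$

Let $Z$ be the proportion of $k$-sets $S\subset K^c$ with $\Gamma_S\in D$. Split the pairs $S,S'$ according to whether $|S\cap S'|$ is $0$, lies in $[1,j_0]$, or exceeds $j_0$. By (13),
$$\mathbb EZ^2\le\pi^2+\frac{2k^2}m\cdot2\sqrt m\,\pi^2+\Big(\frac{2k^2}m\Big)^{j_0}\pi=(1+o(1))\pi^2.$$
Thus $Z/\pi\to1$ in probability.

Next condition on the singular values of $\Gamma_S$, and suppose that $E_l$ holds. Put $\theta=\theta_l\sqrt{1-1/L}$. For $i\in S$, inequality (10) in dimension $k$ gives $\mathbb E\,e^{\theta^2w_i/2}\le e^{\phi_\Gamma(\theta_l)}$. For $i\in K$, Lemma 6 and (3) give
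$$\mathbb E\big[e^{\theta^2w_i/2};\ \chi^2_{k+1}\ge k(1-1/L)\big]\le e^{\theta_l^2/(2k)+\phi_\Gamma(\theta_l)}.$$
The excluded event has probability at most $e^{-k/(4L^2)}$. Applying (8) to each column of $B$, we find that $M_{K\cup S,:}$ fails to be $\rho$-dominant with conditional probability at most
$$re^{-k/(4L^2)}+m^{\alpha-\beta+o(1)}=o(1).$$

So the sets $S$ that are counted by $Z$ but fail $\rho$-dominance have expected proportion $o(\pi)$. With high probability, at least a proportion $\pi/2$ of the extensions of $K$ are therefore $\rho$-dominant.

By symmetry and Markov's inequality, with high probability this holds for at least half of all sets $K$. Averaging over $K$, at least a proportion $\pi/4\ge\mathbb P(E_0)/4$ of all submatrices are $\rho$-dominant. Finally, let $\beta\downarrow\alpha$. ∎

**Remark 1.** The matrix $B$ depends only on the column space of $M$. Apart from (ii), the theorems therefore hold for every matrix whose column space is uniformly distributed, whatever its singular values. Passing to the orthogonal complement covers $r>m/2$, with $m-r$ in place of $r$.

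## 4. Application to greedy maximal volume algorithms

Let the starting set $I_0$ be chosen independently of $M$. Let $d_\rho$ be the least value of $|I\setminus I_0|$ over all $\rho$-dominant $M_{I,:}$.

**Theorem 4.** *There is an absolute constant $C$ such that, under (1), with high probability*
$$\Big(\frac{\kappa(\alpha,\rho)}{1+\alpha}-o(1)\Big)\log m\le d_\rho\le d_1\le C\log m.$$

*Proof.* At most $(rm)^d$ sets lie within $d$ swaps of $I_0$. Theorem 2 and a union bound give the first inequality. The second is immediate.

For the last one, put $\ell=2\lceil30L\rceil$ and $k=1000\ell$. Fix $K\subset I_0$ of size $r-k$. In the notation of Section 3.3, let
$$W_S=\frac{|\det\Gamma_S|^\ell}{\mathbb E|\det\Gamma_S|^\ell},$$
and let $Z$ be the average of $W_S$ over all $k$-sets $S\subset K^c$.

Gram–Schmidt writes $|\det\Gamma_S|$ as a product of independent variables $\chi_k,\dots,\chi_1$. If $|S\cap S'|=j$, orthogonalizing the common rows first gives
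$$\mathbb E\,W_SW_{S'}=\prod_{i=k-j+1}^k\gamma_i,\qquad\gamma_i=\frac{\mathbb E\chi_i^{2\ell}}{(\mathbb E\chi_i^\ell)^2}=\prod_{s=0}^{\ell/2-1}\Big(1+\frac\ell{i+2s}\Big).$$
The $\gamma_i$ decrease, and
$$\prod_{i=1}^k\gamma_i\le\binom{k+\ell}{\ell}^{\ell/2}\le e^{4\ell^2}\le m^{k/2}.$$
Hence $\mathbb E\,W_SW_{S'}\le m^{j/2}$. By (13), $\mathbb EZ^2=1+o(1)$, so $Z\to1$ in probability.

Now fix $S$ and weight the law of $M$ by $W_S$. This turns the last Gram–Schmidt factor $\chi_1$ into $\chi_{\ell+1}$. By orthogonal invariance, $\|\Gamma_S^{-1}v\|^{-1}$ has the law of $\chi_{\ell+1}$ for every unit vector $v$.

The variable $\chi_d^2$ falls below $d/2$ with probability at most $e^{-d/16}$, and the same bound holds for exceeding $2d$. Lemma 6 therefore gives, for each $i$,
$$w_i\le2/k+8/\ell\le10/\ell$$
except with probability $3e^{-\ell/16}$. The rows outside $K\cup S$ are still independent and Gaussian. So under the weighted law, $M_{K\cup S,:}$ fails to be dominant with probability at most
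$$r\big(3e^{-\ell/16}+2me^{-\ell/20}\big)\le5/m.$$

Thus the part of $Z$ that comes from nondominant submatrices has expectation at most $5/m$. Since $Z\to1$, with high probability some $M_{K\cup S,:}$ is dominant. It differs from $M_{I_0,:}$ in at most $k$ rows. ∎

**Corollary 1.** *Assume (1) and $r\le n\le m$. Run any of the maximal volume algorithms of [2] on an $m\times n$ Gaussian matrix, with a fixed tolerance $\epsilon\ge0$ and starting indices independent of the matrix. With high probability it makes at least*
$$\Big(\frac{\kappa(\alpha,1+\epsilon)}{1+\alpha}-o(1)\Big)\log m$$
*swaps. If it makes at most $h$ swaps per linear solve, it needs at least $1/h$ times this number of solves.*

*Proof.* Before stopping, the algorithm visits a pair $(I,J)$ whose submatrix is $(1+\epsilon)$-dominant within the columns $J$. At most $(2rm)^d$ pairs are within $d$ swaps of the start. Apply Theorem 2 to each of them. ∎

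For $\epsilon=0$ and $\alpha\ge\alpha_1$, the bound is $(2.599\ldots-o(1))\log(rm)$ swaps. It holds for every pivot rule. These statements are asymptotic, and we do not offer them as numerical predictions at the sizes tested in [2].

## 5. Conclusion and future research

We determined the probability that a submatrix of a Gaussian matrix is dominant, with the sharp constant in the exponent. For $r\ge\log^5m$ we determined the typical number of dominant submatrices to the same precision. Column exchanges and exchanges of $o(\log m)$ rows leave the exponent of the probability unchanged. The nearest dominant submatrix is $\Theta(\log m)$ swaps from a random start.

Three questions remain. First, the constants in Theorem 4 do not match, and its upper bound does not provide a path along which the volume increases. Second, Theorem 3 may hold in the whole range $r\gg\log m$. Third, it would be interesting to know how the exponent changes when exchanges of order $\log m$ rows are allowed.

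## References

1. D. Aldous, Representations for partially exchangeable arrays of random variables, *J. Multivariate Anal.* 11 (1981).
2. K. Allen, M.-J. Lai and Z. Shen, Maximal volume matrix cross approximation for image compression and least squares solution, arXiv:2309.17403.
3. S. Bhamidi, P. S. Dey and A. B. Nobel, Energy landscape for large average submatrix detection problems in Gaussian random matrices, arXiv:1211.2284.
4. Y. Chen and A. Its, Painlevé III and a singular linear statistics in Hermitian random matrix ensembles, I, *J. Approx. Theory* 162 (2010).
5. A. Damle, S. Glas, A. Townsend and A. Yu, How to reveal the rank of a matrix?, arXiv:2405.04330.
6. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
7. B. Derrida, A generalization of the random energy model which includes correlations between energies, *J. Physique Lett.* 46 (1985).
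8. P. Desrosiers, Duality in random matrix ensembles for all β, *Nuclear Phys. B* 817 (2009).
9. A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* 9 (1988).
10. D. Féral, The limiting spectral measure of the generalised inverse Gaussian random matrix model, *C. R. Math. Acad. Sci. Paris* 342 (2006).
11. S. A. Goreinov, I. V. Oseledets, D. V. Savostyanov, E. E. Tyrtyshnikov and N. L. Zamarashkin, How to find a good submatrix, in *Matrix Methods: Theory, Algorithms and Applications*, World Scientific, 2010.
12. S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* 280 (2001).
13. A. Osinsky and I. Kozyrev, Subset selection for matrices by column exchange, arXiv:2604.14418.
14. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
15. Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.
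16. C. Texier and S. N. Majumdar, Wigner time-delay distribution in chaotic cavities and freezing transition, *Phys. Rev. Lett.* 110 (2013).
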